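# OBTUSE RANDOM TRIANGLES IN A CONVEX BODY: AN EXACT FORMULA AND BOUNDS TOWARDS HALL'S CONJECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(K)$ be the probability that three independent uniform points of a convex body $K\subset\mathbb R^d$ form an obtuse triangle. Hall conjectured in 1982 that the ball minimises $P(K)$. We give an exact formula for $P(K)$, in every dimension, in terms of a moment of the interpoint distance, an affine invariant of $K$, and a correction which vanishes for the ball. We also obtain lower bounds for all convex bodies. In the plane two of them are equalities precisely for the disc, where $P=0.7197\ldots$. They show that $P(K)\ge0.675$ for every planar convex body, and $P(K)>0.7$ for every centrally symmetric one.

We also prove Hall's inequality, with a quadratic remainder, for planar convex bodies whose boundary lies in an explicit annulus. The full conjecture is not proved.

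*Key words and phrases.* Random triangles, Hall's conjecture, covariogram, isotropic constant.

## 1. Statement of Theorem and Proof

**Theorem 1 (Obtuse Probability).** *Let $K\subset\mathbb R^d$ be a convex body of volume $V$, and let $X,Y,Z$ be independent and uniform in $K$. Write $B_{xy}$ for the open ball with diameter $[x,y]$, and put*
$$T(K)=\frac{\mathrm E\,\mathrm{vol}(B_{XY})}{V},\qquad S(K)=\Pr[X+Y-Z\in K],$$
$$G(K)=V^{-3}\,\mathrm{vol}\{(x,y,z):\ x,y\in K,\ z\in B_{xy},\ z\notin K,\ x+y-z\notin K\}.$$

(1) *The probability that the triangle $XYZ$ is obtuse is*
$$P(K)=\frac32\,T(K)+\frac34\,S(K)-\frac32\,G(K), \tag{1.1}$$
*and $G(K)=0$ when $K$ is a ball.*

(2) *In every dimension,*
$$P(K)\ \ge\ \frac32\,S(K)\ \ge\ \frac32\binom{2d}{d}\Big/\binom{3d}{d}. \tag{1.2}$$

(3) *Let $d=2$, let $\Sigma$ be the covariance matrix of $X$, and define the isotropic constant by $L_K^2=\sqrt{\det\Sigma}/V$. Then*
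$$P(K)\ \ge\ \frac38+\frac34\,S(K)\ \ge\ \frac98-\frac{16}{\pi}L_K^2, \tag{1.3}$$
*and $P(K)$ equals either lower bound if and only if $K$ is a disc. In particular $P(K)\ge 27/40$. If $K$ is centrally symmetric, then $P(K)\ge \frac98-\frac4{3\pi}>0.7$.*

(4) *Let $d=2$, let $D$ be the unit disc, and scale and translate $K$ to have area $\pi$ and centroid $0$. Let $\rho$ be its radial function. Put $\eta=\rho(\phi)^2-1$ and $\eta'=\rho(\phi')^2-1$, where $\phi,\phi'$ are independent uniform angles. Then*
$$P(K)-P(D)\ \ge\ \Big(\frac38-\frac3{\pi^2}\Big)\mathrm E\,\eta^2-\frac1{\pi^2}\,\mathrm E\,\eta_-^3-\frac18\,\mathrm E|\eta+\eta'|^3. \tag{1.4}$$
*If $8/9\le\rho^2\le10/9$ everywhere, then $P(K)\ge P(D)+\frac1{250}\mathrm E\,\eta^2$. Hence Hall's inequality holds for such $K$, with equality only for the disc.*

### 1.1. Outline of proof and preliminaries

Durrant and Kabán [4] observed that the probability of a Gaussian triangle being obtuse is the probability that Gaussian random projection flips an angle of an equilateral triangle. They compared it with the smaller value which Hall [8] found for the ball. Our question is how small that value can become when the ball is replaced by another convex body.

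The main step is to complete the triangle $xyz$ to a parallelogram, with fourth vertex $w=x+y-z$. Write
$$x=m+u,\qquad y=m-u,\qquad z=m+v,\qquad w=m-v.$$
Then $(x-z)^T(y-z)=|v|^2-|u|^2$. So the angle at $z$ is obtuse exactly when $z\in B_{xy}$, that is, when $xy$ is the longer diagonal.

Part 1 is inclusion–exclusion applied to the ends of the shorter diagonal. Part 2 keeps only the parallelograms which lie inside $K$. Part 3 slices $K$ into parallel chords and aligns their midpoints. Part 4 estimates the three terms of (1.1) separately, and the point is that $G$ is at most cubic in $\eta$.

We write $t_+=\max(t,0)$ and $t_-=(-t)_+$. Let $q$ be the probability that the angle at $Z$ is obtuse. Right angles have probability zero and a triangle has at most one obtuse angle, so $P(K)=3q$.

Let $g_K(k)=\mathrm{vol}(K\cap(K+k))$ be the covariogram. Substituting $k=z-x$ gives
$$\int g_K=V^2,\qquad S(K)=V^{-3}\int g_K^2. \tag{1.5}$$
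Both $S(K)$ and $L_K$ are invariant under invertible affine maps.

We will use the following estimate, which is proved in the Appendix. With the normalisation and notation of part 4,
$$S(K)\ \ge\ S(D)-\frac4{\pi^2}\,\mathrm E\,\eta^2-\frac4{3\pi^2}\,\mathrm E\,\eta_-^3,\qquad S(D)=1-\frac{16}{3\pi^2}. \tag{1.6}$$

Apart from the Brunn–Minkowski inequality, we need two results from the literature.

* The planar Blaschke–Petkantschin formula [11]. If $x,y$ have coordinates $s,t$ on the line with direction $\theta\in[0,\pi)$ and signed distance $h$ from the origin, then $dx\,dy=|s-t|\,ds\,dt\,dh\,d\theta$.
* Among centrally symmetric planar convex bodies, parallelograms have the largest isotropic constant, so $L_K^2\le1/12$ for these bodies [1]. This is used only for the last assertion of part 3.

### 1.2. Proof of Theorem 1

*Proof of part 1.* Let $f$ be the indicator function of $K$, and let
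$$\Omega=\{(x,y,z):\ x,y\in K,\ z\in B_{xy}\}.$$
This set has volume $V^3T(K)$. We integrate over it the identity
$$1=f(z)+f(w)-f(z)f(w)+(1-f(z))(1-f(w)).$$

The first term on the right contributes $V^3q$. So does the second, because the reflection $z\mapsto w$ preserves $B_{xy}$. The last term contributes $V^3G(K)$.

The integral of $f(z)f(w)$ measures the parallelograms which have all four vertices in $K$ and satisfy $|v|<|u|$. Without the condition on the diagonals their measure is $V^3S(K)$. Exchanging $u$ and $v$ preserves this measure and reverses the condition. Therefore
$$\int_\Omega f(z)f(w)=\tfrac12V^3S(K). \tag{1.7}$$
Hence $T=2q-\frac12S+G$, which is (1.1).

Now let $K$ be a ball centred at the origin. On $\Omega$ we have
$$|z|^2+|w|^2=2|m|^2+2|v|^2<2|m|^2+2|u|^2=|x|^2+|y|^2.$$
Thus $z$ and $w$ cannot both lie outside $K$, and $G(K)=0$. □

*Remark.* For the disc $T=1/4$, and (1.1) gives Woolhouse's value $P(D)=9/8-4/\pi^2$. For the three-dimensional ball $T=4/21$ and $S=34/105$, which gives Hall's value $37/70$.

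*Proof of part 2.* Since $f(z)\ge f(z)f(w)$, equation (1.7) gives $q\ge S/2$. This is the first inequality.

For the second, put $H=(g_K/V)^{1/d}$. By the Brunn–Minkowski inequality $H$ is concave on its support, and its maximum is $1$. Let $\nu(s)=\mathrm{vol}\{H\ge s\}$ for $0<s\le1$. By the same inequality $\nu^{1/d}$ is concave. It is also non-negative, so $\nu(s)/(1-s)^d$ is non-decreasing.

Using (1.5), and then Chebyshev's integral inequality for the two non-decreasing functions $s^d$ and $\nu(s)/(1-s)^d$, we get
$$S(K)=\frac{\int H^{2d}}{\int H^d}=\frac{2\int_0^1s^{2d-1}\nu(s)\,ds}{\int_0^1s^{d-1}\nu(s)\,ds}\ \ge\ \frac{2\int_0^1s^{2d-1}(1-s)^d\,ds}{\int_0^1s^{d-1}(1-s)^d\,ds}.$$
The last quotient is $\binom{2d}{d}/\binom{3d}{d}$. □

*Proof of part 3.* The angles at $X$ and $Y$ are both acute exactly when $Z$ projects between $X$ and $Y$ on the line $XY$. This event has probability $1-2q$.

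Apply the Blaschke–Petkantschin formula to $X,Y$. Let $[a_1,b_1]$ be the chord of $K$ containing them, at height $h_1$. Let $[a_2,b_2]$ be the parallel chord containing $Z$, at height $h_2$. Write $\ell_i=b_i-a_i$. For a function $F$ of two parallel chords put
$$\mathcal I[F]=V^{-3}\int_0^\pi\!\!\iint F\,dh_1\,dh_2\,d\theta .$$
Interchanging the chords does not change $\mathcal I[F]$. We write $M=\max(\ell_1,\ell_2)$ and $\mu=\min(\ell_1,\ell_2)$, and compute three probabilities.

First, the integral of $|s-t|$ over $[a_1,b_1]^2$ is $\ell_1^3/3$. The total probability is therefore
$$1=\mathcal I\Big[\frac{\ell_1^3\ell_2}3\Big]=\mathcal I\Big[\frac{M^3\mu+M\mu^3}6\Big]. \tag{1.8}$$

Secondly, $S(K)=\Pr[Z+(X-Y)\in K]$, and the point $Z+(X-Y)$ lies on the line of the second chord. Putting $k=|s-t|$,
$$S(K)=\mathcal I\Big[2\int_0^\mu k(\ell_1-k)(\ell_2-k)\,dk\Big]=\mathcal I\Big[\frac{M\mu^3}3-\frac{\mu^4}6\Big]. \tag{1.9}$$

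Thirdly, for a given $\tau$, the integral of $|s-t|$ over the pairs in $[a_1,b_1]^2$ which have $\tau$ between them is $\ell_1\big((\tau-a_1)(b_1-\tau)\big)_+$. Hence
$$1-2q=\mathcal I\Big[\ell_1\int_{a_2}^{b_2}\big((\tau-a_1)(b_1-\tau)\big)_+\,d\tau\Big]. \tag{1.10}$$

The inner integrand is symmetric about the midpoint of $[a_1,b_1]$ and does not increase away from it. For given lengths, the expression in brackets is therefore largest when the two intervals have the same midpoint. If $\ell_2\le\ell_1$, no other position attains the maximum. The maximum is
$$\frac{\ell_1^4}6\quad\text{if }\ell_1\le\ell_2,\qquad\qquad\frac{\ell_1^3\ell_2}4-\frac{\ell_1\ell_2^3}{12}\quad\text{if }\ell_2\le\ell_1 .$$
Averaging over the two orders of the chords, and then using (1.8) and (1.9), we find
$$1-2q\ \le\ \mathcal I\Big[\frac{M^3\mu}8-\frac{M\mu^3}{24}+\frac{\mu^4}{12}\Big]=\frac34-\frac12\,S(K).$$
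This is the first inequality in (1.3).

Equality holds if and only if, for almost every direction, the midpoints of the chords in that direction lie on a line perpendicular to them. Reflection in such a line preserves $K$, so the line passes through the centroid. A convex body invariant under almost all reflections through its centroid is a disc. Conversely, a disc has this property.

The second inequality in (1.3) is affine invariant. We may therefore assume that $K$ has area $\pi$ and centroid $0$, and that $\Sigma$ is a multiple of the identity. The area condition says that $\mathrm E\,\eta=0$, so polar coordinates give
$$\mathrm E|X|^2=\tfrac12\,\mathrm E\,\rho(\phi)^4=\tfrac12\big(1+\mathrm E\,\eta^2\big). \tag{1.11}$$
Thus $4\pi L_K^2=1+\mathrm E\,\eta^2$. Since $\eta\ge-1$ we have $\eta_-^3\le\eta^2$, and (1.6) yields
$$S(K)\ \ge\ 1-\frac{16}{3\pi^2}\big(1+\mathrm E\,\eta^2\big)=1-\frac{64}{3\pi}L_K^2 .$$
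This is an equality for the disc. We have now proved (1.3) and its equality cases.

Finally, part 2 gives $S(K)\ge2/5$, so $P(K)\ge27/40$. For centrally symmetric $K$ we substitute $L_K^2\le1/12$ into (1.3). □

*Remark.* Both lower bounds in (1.3) take the value $P(D)$ on every ellipse. So the disc is the unique minimiser of $P$ among ellipses.

*Proof of part 4.* Equation (1.11) did not use any assumption on $\Sigma$. As the centroid is $0$, it gives
$$T(K)=\tfrac14\,\mathrm E|X-Y|^2=\tfrac14\big(1+\mathrm E\,\eta^2\big). \tag{1.12}$$
The term $S(K)$ is bounded in (1.6). We will show that
$$G(K)\ \le\ \tfrac1{12}\,\mathrm E|\eta+\eta'|^3 . \tag{1.13}$$
Substituting these three statements into (1.1) gives (1.4).

A parallelogram counted by $G(K)$ has its centre $m$ in $K$, by convexity. Fix $m\in K$, and define
$$U_m=\{u:\ m+u\in K,\ m-u\in K\},\qquad W_m=\{v:\ m+v\notin K,\ m-v\notin K\}.$$
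The chord through $m$ in direction $\phi$ is divided by $m$ into two segments. Let $a(\phi)\le b(\phi)$ be their squared lengths. In direction $\phi$, the set $U_m$ is given by $|u|^2\le a(\phi)$ and the set $W_m$ by $|v|^2>b(\phi)$.

Write $a=a(\phi)$, $b=b(\phi)$ and $b'=b(\phi')$. We have $dx\,dy\,dz=4\,dm\,du\,dv$ and $du=\frac12\,d(|u|^2)\,d\phi$, and similarly for $dv$. Integrating over $|v|<|u|$ gives
$$G(K)=\frac2\pi\int_K\mathrm E\,(a-b')_+^2\ dm . \tag{1.14}$$

Put $c=1-|m|^2$. Let $\psi=\psi(\phi)$ be the point of $[a,b]$ nearest to $c_+$, and let $\psi'=\psi(\phi')$. Then $a-b'\le\psi-\psi'$. Since $\psi$ and $\psi'$ are independent and identically distributed,
$$\mathrm E\,(a-b')_+^2\ \le\ \mathrm E\,(\psi-\psi')_+^2=\mathrm{Var}\,\psi\ \le\ \mathrm E\,(\psi-c_+)^2 .$$
Moreover, whatever the sign of $c$,
$$(\psi-c_+)^2=(a-c_+)_+^2+(c_+-b)_+^2\ \le\ 2\int_0^a(s-c)_+\,ds+2\int_b^\infty(s-c)_-\,ds .$$
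Returning from polar coordinates, (1.14) becomes
$$G(K)\ \le\ \frac4{\pi^2}\int_K\Big(\int_{U_m}(|u|^2-c)_+\,du+\int_{W_m}(|v|^2-c)_-\,dv\Big)dm .$$

Let $\varepsilon(x)=|x|^2-1$. By the parallelogram law, $|u|^2-c=\frac12(\varepsilon(x)+\varepsilon(y))$ and $|v|^2-c=\frac12(\varepsilon(z)+\varepsilon(w))$. Consequently
$$G(K)\le\frac1{2\pi^2}\Big(\iint_{K\times K}(\varepsilon(x)+\varepsilon(y))_+\,dx\,dy+\iint_{K^c\times K^c}(\varepsilon(z)+\varepsilon(w))_-\,dz\,dw\Big).$$

In polar coordinates about the origin, $dx=\frac12\,d\varepsilon\,d\phi$, and $x\in K$ exactly when $\varepsilon\le\eta$. Allowing $\varepsilon$ to range below $-1$ can only increase the first integral. Also
$$\iint_{\varepsilon\le\eta,\ \varepsilon'\le\eta'}(\varepsilon+\varepsilon')_+\,d\varepsilon\,d\varepsilon'=\frac{(\eta+\eta')_+^3}6,\qquad\iint_{\varepsilon>\eta,\ \varepsilon'>\eta'}(\varepsilon+\varepsilon')_-\,d\varepsilon\,d\varepsilon'=\frac{(\eta+\eta')_-^3}6 .$$
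The angular integrations contribute $\pi^2$ times the expectation. This proves (1.13), and hence (1.4).

Now suppose $|\eta|\le1/9$. Then $\mathrm E\,\eta_-^3\le\frac19\mathrm E\,\eta^2$. Since $\mathrm E\,\eta=0$, we also have
$$\mathrm E|\eta+\eta'|^3\le\tfrac29\,\mathrm E(\eta+\eta')^2=\tfrac49\,\mathrm E\,\eta^2 .$$
The right side of (1.4) is therefore at least $\mathrm E\,\eta^2$ times
$$\frac38-\frac3{\pi^2}-\frac1{9\pi^2}-\frac1{18}=\frac{23}{72}-\frac{28}{9\pi^2}=0.0042\ldots>\frac1{250}.$$
Finally, $\mathrm E\,\eta^2=0$ only for the disc. ■

### 1.3. Geometric Interpretation

The term $T$ is the value that $q$ would have if $K$ filled every ball $B_{xy}$. In the plane it is a multiple of the polar moment of inertia, so it grows as $K$ moves away from the disc. The term $S$ measures the parallelograms contained in $K$, and by Riesz's rearrangement inequality it is largest for the disc. These two terms therefore pull in opposite directions.

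In (1.4) the gain from $T$ has coefficient $3/8$, while the quadratic loss from $S$ has coefficient at most $3/\pi^2$. So the disc is a local minimiser because $\pi^2>8$.

The term $G$ measures the parallelograms whose longer diagonal lies in $K$ while both ends of the shorter diagonal lie outside. A ball has none, and a square has very few. For the square $T=\pi/12$, $S=4/9$ and $P=97/150+\pi/40$ [10], so (1.1) gives
$$G=\frac\pi{15}-\frac{47}{225}=0.00055\ldots$$

## 2. Discussion

Exact obtuse probabilities are known for particular distributions, including balls [8], rectangles [10] and the Gaussian [5]. The closest earlier work on the extremal problem is by Khan [9]. He showed by a variational analysis that the disc and the three-dimensional ball are weak local extremisers, and that the disc is a local extremiser for sufficiently smooth perturbations. He also excluded planar bodies of very large isoperimetric ratio. Part 4 requires no smoothness and gives an explicit neighbourhood, while parts 1 to 3 place no restriction on the distance of $K$ from the ball.

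For arbitrary planar distributions, Drivas and Retakh [3] place the least obtuse probability between $1/3$ and $4/9$. So no argument valid for all distributions can give more than $4/9$. We know of no earlier bound for all planar convex bodies which exceeds that value. Part 3 confines Hall's planar minimum to the interval $[0.675,\,0.7198]$, and to $[0.7005,\,0.7198]$ for centrally symmetric bodies.

Several ingredients are borrowed. The link between overlapping translates and obtuse angles, which underlies the first inequality of (1.2), goes back to Danzer and Grünbaum [2]. The second inequality of (1.2) is Berwald's inequality applied to the covariogram, in the manner of Gardner and Zhang [6]. Aligning the midpoints of chords is Steiner symmetrisation (see [7]). The vanishing of $G$ for a ball is the same observation as Pauli blocking in a filled Fermi sphere.

We have not settled Hall's conjecture, even in the plane. By (1.1), it is equivalent to
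$$G(K)\ \le\ T(K)-T(B)-\tfrac12\big(S(B)-S(K)\big),$$
where $B$ is the ball. Our estimate (1.13) uses only the distribution of the radial function, and it is already too weak for the square. A bound on $G$ which makes fuller use of convexity is the natural next step.

## Appendix

We prove (1.6). The covariogram of $D$ is a radial function $g(r)$, supported on $[0,2]$, with
$$g'(r)=-\sqrt{4-r^2},\qquad g\big(2\cos(\alpha/2)\big)=\alpha-\sin\alpha\quad(0\le\alpha\le\pi).$$
By (1.5),
$$S(D)=\frac2{\pi^2}\int_0^\pi(\alpha-\sin\alpha)^2\sin\alpha\,d\alpha=1-\frac{16}{3\pi^2}.$$

Let $f$ and $f_0$ be the indicator functions of $K$ and $D$. By (1.5) and Plancherel's theorem, $\pi^3S(K)=\int|\hat f|^4$, where the transform has kernel $e^{-2\pi i\,x\cdot\xi}$. The function $\hat f_0$ is real, so convexity of $|\cdot|^4$ gives
$$|\hat f|^4\ge\hat f_0^4+4\hat f_0^3\,\mathrm{Re}(\hat f-\hat f_0).$$
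Write $t(|x|)=(f_0*f_0*f_0)(x)$. Integrating, and using $\int(f-f_0)=0$, we obtain
$$S(K)\ \ge\ S(D)+\frac4{\pi^3}\int(f-f_0)(x)\,\big(t(|x|)-t(1)\big)\,dx. \tag{A.1}$$

We next bound $-t'$. Let $\delta$ be the distance from $(r,0)$ to $(\cos\phi,\sin\phi)$. The divergence theorem, followed by integration by parts in $\phi$, gives
$$-t'(r)=2\int_0^\pi g(\delta)\cos\phi\,d\phi=2r\int_0^\pi\sqrt{(4/\delta^2-1)_+}\ \sin^2\phi\,d\phi .$$
Since $\delta^2=(1-r)^2+4r\sin^2(\phi/2)\ge4r\sin^2(\phi/2)$, the square root is at most
$$\frac{\sqrt{\big(\cos^2(\phi/2)+1/r-1\big)_+}}{\sin(\phi/2)} .$$
For $r\ge1$ this is at most $\cot(\phi/2)$. For $0<r\le1$ it is at most $\cot(\phi/2)+(1/r-1)/\sin\phi$, by concavity of the square root. Now
$$\int_0^\pi\cot(\phi/2)\sin^2\phi\,d\phi=\int_0^\pi\sin\phi\,d\phi=2 .$$
Thus $-t'(r)\le4r$ for $r\ge1$, and $-t'(r)\le4$ for $r\le1$. Integrating from $r=1$,
$$t(r)-t(1)\ \ge\ -2(r^2-1)\qquad(r\ge1),$$
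$$t(r)-t(1)\ \le\ 4(1-r)=-2(r^2-1)+2(1-r)^2\qquad(r\le1).$$

The function $f-f_0$ is non-negative outside $D$ and non-positive inside it. The integral in (A.1) is therefore at least
$$-2\int(f-f_0)(|x|^2-1)\,dx-2\int_{D\setminus K}(1-|x|)^2\,dx .$$
In polar coordinates the first of these integrals equals $\frac\pi2\,\mathrm E\,\eta^2$. The second equals
$$\frac\pi6\,\mathrm E\big[(1-\rho)_+^3(1+3\rho)\big]\ \le\ \frac\pi6\,\mathrm E\,\eta_-^3,$$
because $1+3\rho\le(1+\rho)^3$. Substituting into (A.1) gives (1.6). □
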